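\documentclass[a4paper, reqno, 11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}

\begin{document}

\begin{abstract}
Consider $n \ge 2$ independent positive random variables with a common density that behaves like a power at the origin and has a Weibull-type tail.
Okamura proved that their sum is not distributed as a constant multiple of their maximum, provided that $n$ and the two exponents satisfy an explicit inequality.
We give a short proof of this theorem, based on one Laplace transform identity and one comparison of exponential moments.
\end{abstract}

\title[The sum and the maximum of positive random variables]{A short proof of Okamura's theorem on the sum and the maximum of positive random variables}
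\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

Arnold and Villasenor \cite{AV2026} studied the identity
\begin{equation}\label{eq:AV}
X_1 + \cdots + X_n = (n!)^{1/n} \max\{X_1, \dots, X_n\} \quad \textup{in distribution}
\end{equation}
for independent copies $X_1, \dots, X_n$ of a half-normal random variable.
They proved it for $n = 2$ and conjectured it for $n \ge 3$.
Okamura \cite{Okamura2026} refuted the conjecture by means of a general theorem, whose assumptions on the density are satisfied by the generalized gamma distributions.
The aim of this note is to give a simpler proof of that theorem.

Throughout, $X_1, \dots, X_n$ are independent and identically distributed positive random variables with sum $S_n$ and maximum $M_n$.
For $x > 0$, we write $h(x) \coloneqq x^{-1} \log \Gamma(x+1)$.

\begin{Thm}[{Okamura \cite[Theorem 1.1]{Okamura2026}}]\label{thm:main}
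Let $n \ge 2$ and $c_1, c_2, \alpha, \beta > 0$.
Suppose that the law of $X_1$ has a density $f$ which is strictly positive on $(0,\infty)$ and satisfies
\begin{align}
f(x) &\sim c_1 x^{\alpha-1}, \quad x \to +0, \label{eq:zero}\\
-\log f(x) &\sim c_2 x^{\beta}, \quad x \to \infty. \label{eq:tail}
\end{align}
If
\begin{equation}\label{eq:beta}
\beta < \frac{\log n}{\log n + h(\alpha) - h(n\alpha)},
\end{equation}
then $S_n$ and $CM_n$ have different distributions for every constant $C$.
\end{Thm}

In the half-normal case $\alpha = 1$ and $\beta = 2$, so \eqref{eq:beta} reads $(n!)^2 > n^n$.
This is true for $n \ge 3$, because every factor of $(n!)^2 = \prod_{k=1}^n k(n+1-k)$ is at least $n$, and the second factor exceeds $n$.
Thus \eqref{eq:AV} fails for all $n \ge 3$.

We keep the plan of \cite{Okamura2026}: the behavior at the origin determines $C$, and the behavior at infinity excludes that value.
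In \cite{Okamura2026}, the first step uses an $n$-dimensional Dirichlet integral.
The second starts from estimates of tail probabilities and then divides into two arguments.
The one for $\beta \ge 1$ combines convexity with the exponential Chebyshev inequality for $\sum_i X_i^{\beta}$.
The one for $\beta < 1$ relies on a theorem of Denisov, Foss and Korshunov \cite{DFK2008} on heavy-tailed sums, and on the monotonicity of $h$.

Here the first step is a limit in a single Laplace transform identity, in the manner of the classical Abelian theorem \cite[Section XIII.5]{Feller1971}.
For the second step we borrow from Okamura's case $\beta \ge 1$ the idea of using exponential moments of $X_1^{\beta}$, but we ask only whether they are finite.
This treats all $\beta > 0$ at once.
It makes the tail estimates, the theorem of \cite{DFK2008} and the analysis of $h$ unnecessary.

\section{Proof}

In this section we assume \eqref{eq:zero} and \eqref{eq:tail}, and we suppose that $S_n = CM_n$ in distribution for some $n \ge 2$ and some constant $C$, which is necessarily positive.
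Our task is to show that \eqref{eq:beta} fails.

We begin at the origin.
The value of $C$ below was found in \cite[Lemma 2.1]{Okamura2026}.

\begin{Lem}\label{lem:zero}
We have $\log C = h(n\alpha) - h(\alpha)$ and $C > 1$.
\end{Lem}

\begin{proof}
Let $F$ be the distribution function of $X_1$, and let $Z$ be a standard exponential random variable independent of the $X_i$.
If $Y > 0$ is independent of $Z$, then $E[e^{-Y/x}] = P(Y \le xZ)$ for $x > 0$.
Applying this to $Y = X_1$ and $Y = CM_n$ gives
\[ E[F(xZ)]^n = E[e^{-X_1/x}]^n = E[e^{-S_n/x}] = E[e^{-CM_n/x}] = E[F(xZ/C)^n]. \]
By \eqref{eq:zero}, $F(y)/y^{\alpha} \to c_1/\alpha$ as $y \to +0$.
Since $F \le 1$, this ratio is bounded on $(0,\infty)$.
Divide the two ends of the display by $(c_1 x^{\alpha}/\alpha)^n$ and let $x \to +0$.
Dominated convergence yields $E[Z^{\alpha}]^n = E[(Z/C)^{n\alpha}]$, that is,
\[ C^{n\alpha} = \frac{E[Z^{n\alpha}]}{E[Z^{\alpha}]^n} = \frac{\Gamma(n\alpha+1)}{\Gamma(\alpha+1)^n}. \]
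This is the asserted formula.
The middle quotient exceeds $1$ by Jensen's inequality, since $n \ge 2$ and $Z$ is not constant.
\end{proof}

We turn to the behavior at infinity.
Put $K \coloneqq \max\{1, n^{\beta-1}\}$.

\begin{Lem}\label{lem:tail}
We have $C^{\beta} \le K$.
\end{Lem}

\begin{proof}
Let $\varphi(s) \coloneqq E[\exp(sX_1^{\beta})]$.
By \eqref{eq:tail}, $\exp(sx^{\beta}) f(x) = \exp((s - c_2 + o(1))x^{\beta})$ as $x \to \infty$.
Hence $\varphi(s)$ is finite for $s < c_2$ and infinite for $s > c_2$.

We have $X_1 \le M_n$ and $S_n^{\beta} \le K \sum_{i=1}^n X_i^{\beta}$.
The latter is the elementary $c_r$-inequality, which expresses the subadditivity ($\beta \le 1$) or the convexity ($\beta \ge 1$) of $x \mapsto x^{\beta}$.
Therefore, for $0 < t < c_2/K$,
\[ \varphi(tC^{\beta}) \le E[\exp(t(CM_n)^{\beta})] = E[\exp(tS_n^{\beta})] \le \varphi(tK)^n < \infty. \]
It follows that $tC^{\beta} \le c_2$, and we let $t \uparrow c_2/K$.
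\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The two lemmas give $1 < C^{\beta} \le \max\{1, n^{\beta-1}\}$, so $C^{\beta} \le n^{\beta-1}$.
Taking logarithms and inserting the value of $\log C$, we get
\begin{equation}\label{eq:final}
\beta \left( \log n + h(\alpha) - h(n\alpha) \right) \ge \log n.
\end{equation}
The expression in parentheses is therefore positive, and dividing by it contradicts \eqref{eq:beta}.
\end{proof}

\begin{Rem}
A few more lines show that Theorem \ref{thm:main} remains true with ``$\ne$'' in place of ``$<$'' in \eqref{eq:beta}.
Under the assumptions of this section, Markov's inequality gives, for $y > 0$ and $0 < s < c_2$,
\begin{align*}
P(y < X_1 < y+1)^n &\le P(S_n > ny) = P(M_n > ny/C) \\
&\le n \varphi(s) \exp\left(-s (ny/C)^{\beta}\right).
\end{align*}
By \eqref{eq:tail}, the first expression equals $\exp(-(nc_2 + o(1))y^{\beta})$ as $y \to \infty$.
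Hence $nc_2 \ge s(n/C)^{\beta}$, and letting $s \uparrow c_2$ gives $C^{\beta} \ge n^{\beta-1}$.
So \eqref{eq:final} is an equality.
The case of equality cannot be excluded in general, as \eqref{eq:AV} with $n = 2$ shows.
\end{Rem}

\end{document}
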